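# The Complexity of Identifying Causal Effects from Diagrams and Equivalence Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability of a causal effect from a causal diagram has been known to be decidable in polynomial time since 2006, but its exact complexity has remained open. On a graph with $n$ vertices and total size $N$, the standard complete algorithm takes $O(n^2N)$ time, while the incomplete back-door and front-door criteria take linear time. We give two deterministic complete algorithms. The first takes $O(N+rN\log^2 n)$ time, where $r\le n$ counts certain confounded components of the query. The second takes $O(n^{2.92})$ time. The first bound cannot be improved by a polynomial factor, for any polynomial relation between $r$ and $N$, unless satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. We also prove that identifiability is P-complete. The lower bounds need only one treatment and one outcome. All of these results also hold when the input is a Partial Ancestral Graph.

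## 1 Introduction

Before estimating the effect of an intervention from observational data, an analyst has to know whether the data determine it. Given a causal diagram, this is the problem of *identification* (Pearl, 2009). The recursion of Tian and Pearl (2003) and the ID algorithm solve it completely (Huang and Valtorta, 2006; Shpitser and Pearl, 2006a). Jaber et al. (2019) gave a complete algorithm for the case in which only the Markov equivalence class of the diagram is known, in the form of a Partial Ancestral Graph (PAG).

The cost of this decision is less well understood. A direct implementation of the recursion takes $O(n^3)$ time on sparse diagrams and $O(n^4)$ time on dense ones, and we know of no better published bound. Bellot (2024) gives an $O(n^4)$ bound for an extension of the PAG algorithm. Several special cases take only linear time. These include finding an adjustment set (van der Zander et al., 2019), finding a front-door set (Wienöbst et al., 2024), and testing the effect of one variable on all others (Tian and Pearl, 2002). Wienöbst et al. (2025) reduce many such tasks to graph reachability.

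In this paper, we ask whether complete identification can also be done in linear time, or reduced to reachability. Under standard complexity assumptions both answers are negative, and the problem takes time $N^{2\pm o(1)}$ in the input size $N$. Our contributions are as follows.

- **Section 4.** We decide identifiability from a diagram or a PAG in $O(N+rN\log^2 n)$ time (Prop. 5). This saves a factor of nearly $n$, and is near-linear when $r$ is bounded. For dense graphs we give an $O(n^{2.92})$ algorithm (Prop. 6).
- **Section 5.** We show that one query $P_x(y)$ can evaluate an arbitrary monotone circuit on many inputs at once (Prop. 7). This gives a conditional lower bound matching Prop. 5 (Prop. 8), P-completeness (Prop. 9), and hardness of the dense case relative to triangle detection (Prop. 10).

### 1.1 Preliminaries

A *causal diagram* $\mathcal G$ has a set $\mathbf V$ of $n$ vertices and $m$ edges, each directed or bi-directed, with no directed cycle. We put $N=n+m$. Vertices joined by a bi-directed edge are *spouses*. The connected components of the bi-directed part are the *$c$-components*. The subgraph induced by $\mathbf F\subseteq\mathbf V$ is $\mathcal G[\mathbf F]$. Paths may have length zero.

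A structural causal model (SCM) with discrete observed variables is *compatible* with $\mathcal G$ if each variable is a function of some of its parents and of independent exogenous variables, and only spouses share an exogenous variable. Adding edges therefore preserves compatibility. We write $P_{\mathbf x}(\mathbf y)$ for the distribution of $\mathbf Y$ under $do(\mathbf x)$, and $Q[\mathbf F]=P_{\mathbf v\setminus\mathbf f}(\mathbf f)$.

Running times refer to a random access machine with logarithmic word size, and $\tilde O$ hides powers of $\log n$. We fix $\omega\in[2,3]$ such that two $n\times n$ matrices with $O(\log n)$-bit integer entries can be multiplied in $O(n^\omega)$ time. One may take $\omega=2.372$ (Vassilevska Williams et al., 2024).

## 2 Problem formulation

The input is a graph and two disjoint sets $\mathbf X,\mathbf Y\subseteq\mathbf V$.

**Definition 1** (Identifiability). The effect $P_{\mathbf x}(\mathbf y)$ is *identifiable* from a set of diagrams if any two SCMs that are each compatible with a diagram in the set, and that induce the same positive distribution $P(\mathbf V)$, agree on $P_{\mathbf x}(\mathbf y)$.

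For a single diagram, identifiability is governed by the following object, which Akbari et al. (2022) call the hedge hull.

**Definition 2** (Hull). Let $\mathcal G[\mathbf S]$ be a single $c$-component. A set $\mathbf F\supseteq\mathbf S$ is *rooted at* $\mathbf S$ if $\mathcal G[\mathbf F]$ is a single $c$-component and every vertex of $\mathbf F$ has a directed path to $\mathbf S$ in $\mathcal G[\mathbf F]$. The union of all such sets is again rooted at $\mathbf S$, and is denoted $\mathrm{Hull}(\mathbf S)$.

**Proposition 1** (Tian and Pearl, 2003; Huang and Valtorta, 2006; Shpitser and Pearl, 2006a; see Kivva et al., 2022, on positivity). *Let $\mathbf D$ be the set of vertices with a directed path to $\mathbf Y$ in $\mathcal G[\mathbf V\setminus\mathbf X]$. Then $P_{\mathbf x}(\mathbf y)$ is identifiable from $\mathcal G$ if and only if $\mathrm{Hull}(\mathbf S)=\mathbf S$ for every $c$-component $\mathbf S$ of $\mathcal G[\mathbf D]$.*

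Call a $c$-component of $\mathcal G[\mathbf D]$ *exposed* if one of its vertices has a spouse outside $\mathbf D$. A component that is not exposed equals its hull. We write $r$ for the number of exposed components. They can be found in $O(N)$ time.

The standard recursion computes a hull by alternately restricting to the ancestors of $\mathbf S$ and to the $c$-component containing $\mathbf S$. It makes $O(n)$ linear-time passes per component, for a total of $O(N+rnN)$.

## 3 Equivalence Classes and Their Hulls

Two diagrams are *Markov equivalent* if they have the same $d$-separations. A diagram is *ancestral* if no vertex is an ancestor of one of its spouses. It is a Maximal Ancestral Graph (MAG) if, in addition, every non-adjacent pair is $d$-separated by some set. The PAG $\mathcal P$ of an equivalence class has the adjacencies of the MAGs in the class. It shows the edge marks on which these MAGs agree, and circles elsewhere. We assume no selection bias, so its edges are of the types $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. Identifiability from $\mathcal P$ means identifiability from the set of all diagrams in its class.

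**Notation.** A path is *possibly directed* if none of its arrowheads points back towards its start. An edge $A\to B$ is *visible* if some vertex not adjacent to $B$ has an edge into $A$, or a path into $A$ whose interior vertices are all colliders and parents of $B$ (Zhang, 2008a). Visibility marks are part of the input PAG.

The following known criterion is written in terms of vertex sets. Its authors call the structure in (b) a $\mathcal P$-hedge.

**Proposition 2** (Jaber et al., 2019, Thms. 3 and 4). *Let $\mathbf D$ be the set of vertices with a possibly directed path to $\mathbf Y$ in $\mathcal P[\mathbf V\setminus\mathbf X]$. Then $P_{\mathbf x}(\mathbf y)$ is not identifiable from $\mathcal P$ if and only if one of the following holds.*

*(a) Some edge between a vertex $X\in\mathbf X$ and a vertex of $\mathbf D$ has no arrowhead at $X$ and is not a visible directed edge.*

*(b) There are non-empty sets $\mathbf F'\subseteq\mathbf F$, each connected by its own bi-directed edges, such that $\mathbf F'\subseteq\mathbf D$, $\mathbf F\cap\mathbf X\ne\emptyset$, and every vertex of $\mathbf F$ has a possibly directed path to $\mathbf F'$ inside $\mathbf F$.*

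Let $\mathcal G_{\mathcal P}$ be obtained from $\mathcal P$ by replacing $\circ\!\!\to$ with $\to$ and deleting the edges $\circ\!\!-\!\!\circ$. It is a subgraph of a MAG in the class (Zhang, 2008b, Thm. 2), and so it is a diagram.

**Proposition 3.** *If (a) fails, then $P_{\mathbf x}(\mathbf y)$ is identifiable from $\mathcal P$ if and only if every $c$-component of $\mathcal G_{\mathcal P}[\mathbf D]$ equals its hull in $\mathcal G_{\mathcal P}$.*

Thus any algorithm for hulls also handles PAGs, after linear-time preprocessing. For a PAG, $r$ counts the exposed $c$-components of $\mathcal G_{\mathcal P}[\mathbf D]$.

For lower bounds we need to pass from a diagram to a PAG. Bellot (2024) represents the SCMs of an equivalence class by its maximally bi-directed diagrams, of which there may be many. We construct classes for which a single diagram suffices.

**Proposition 4** (A class with a largest diagram). *Let $\mathcal G$ be a MAG. Form $\mathcal G^*$ by giving each vertex $V$ two new neighbours $I_V,I'_V$, each joined to $V$ both by a directed edge into $V$ and by a bi-directed edge.*

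1. *Every diagram Markov equivalent to $\mathcal G^*$ is a subgraph of $\mathcal G^*$.*
2. *The PAG $\mathcal P$ of $\mathcal G^*$ consists of $\mathcal G$, with all directed edges visible, and the edges $I_V\circ\!\!\to V$ and $I'_V\circ\!\!\to V$.*
3. *An effect among the vertices of $\mathcal G$ is identifiable from $\mathcal P$ if and only if it is identifiable from $\mathcal G$. The two instances have the same $r$.*

## 4 Deciding Identifiability

To compute $\mathrm{Hull}(\mathbf S)$, we start from $\mathbf F=\mathbf V$ and apply two kinds of step, in any order, until neither is available.

- **(R1)** Remove a vertex of $\mathbf F\setminus\mathbf S$ that has no child in $\mathbf F$.
- **(R2)** Remove a $c$-component of $\mathcal G[\mathbf F]$ that is disjoint from $\mathbf S$.

Counters detect steps of the first kind, and a dynamic connectivity structure detects those of the second. This avoids traversing the remaining graph after each removal.

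**Proposition 5** (Upper bound). *Identifiability from a diagram or a PAG can be decided deterministically in $O(N+rN\log^2 n)$ time.*

For a diagram, the steps also describe the estimand. Each step turns $Q[\mathbf F]$ into the corresponding quantity for the smaller set, by one of the identities in Appendix A.1.

**Example 1** (Steps of the procedure). Consider $P_x(y)$ in the diagram $W\to Z\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$. Here $\mathbf D=\{Y\}$ and $r=1$. Step (R2) removes $\{Z\}$ and gives $Q[W,X,Y]=P(w)P(x,y\mid w,z)$. Now $W$ has no child, so (R1) removes it. This separates $X$ from $Y$ in the bi-directed part, so (R2) removes $\{X\}$. The hull is $\{Y\}$, and
$$P_x(y)=\frac{\sum_w P(w)P(x,y\mid w,z)}{\sum_w P(w)P(x\mid w,z)}.\qquad\blacksquare$$

On dense graphs, Prop. 5 is cubic because each of up to $n$ hull computations reads all edges. We can avoid most of this reading. Each vertex of $\mathbf F$ has two *lists*: its children in $\mathbf F$ and its spouses in $\mathbf F$. Lists start *hidden*, and we *reveal* them only once they are short.

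A step (R1) is *apparent* if the child list of its vertex is revealed. A step (R2) is apparent if the spouse lists of all its vertices are revealed. If every hidden list is long, then any step that is not apparent removes many vertices. Such steps are rare, so we can search for them in all the hull computations at once by matrix multiplication.

> **Algorithm 1: Batched hulls**
>
> **Input:** a diagram $\mathcal G$, its exposed components $\mathbf S_1,\dots,\mathbf S_r$, and an integer $1\le b\le n$.
> **Output:** their hulls.
>
> Set $\mathbf F_i=\mathbf V$ for each $i$, with all lists hidden. Repeat the following round $\lfloor 3n/b\rfloor+1$ times, running each line for all $i$ together.
>
> 1. Compute the lengths of all lists with respect to $\mathbf F_i$.
> 2. Among the hidden lists of length at most $2b$, reveal $b$, or all of them if there are fewer.
> 3. Apply apparent steps until none remains.
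> 4. Remove every $c$-component of $\mathcal G[\mathbf F_i]$ that is disjoint from $\mathbf S_i$.
>
> Return $\mathbf F_1,\dots,\mathbf F_r$.

**Proposition 6** (Dense graphs). *Algorithm 1 is correct and can be implemented deterministically in $\tilde O(n^{\omega+1}/b+n^2b^2)$ time. Hence identifiability from a diagram or a PAG can be decided in $\tilde O(n^{(2\omega+4)/3})$ time, which is $O(n^{2.92})$ for $\omega=2.372$.*

**Remark** (Conditional effects). Shpitser and Pearl (2006b) reduce a conditional effect to an unconditional one using one $d$-separation test per conditioning variable. By Prop. 5, identifiability of a conditional effect from a diagram can therefore be decided in $O(nN\log^2 n)$ time.

## 5 The difficulty of deciding identifiability faster

The factor $r$ in Prop. 5 comes from treating the exposed components separately. We now show that their hulls can encode $r-1$ unrelated evaluations of one circuit.

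Let $C$ be a monotone circuit whose AND gates have two arguments and whose OR gates have any positive number of arguments. We may assume that its output $o$ is an OR gate. Let $a^1,\dots,a^q$ be input vectors.

The diagram $\mathcal G_C$ has a vertex for every gate, including the input gates, and a *helper* $g'$ for every AND gate $g$. Its other vertices are $H,W,X,Y$ and $A_i,B_i$ for $i=1,\dots,q$. Every vertex other than $W,X,Y$ has a directed edge to $Y$. The remaining edges are as follows.

| For each | Directed edges | Bi-directed edges |
|---|---|---|
| input gate $j$ | $j\to A_i$ whenever $a^i_j=1$ | $j\leftrightarrow H$ |
| OR gate $g$ | $g\to u$ for each argument $u$ | $g\leftrightarrow H$ |
| AND gate $g=u\wedge v$ | $g\to u$, $\;g'\to v$ | $g\leftrightarrow g'$, $\;g'\leftrightarrow H$ |
| $i=1,\dots,q$ | $X\to B_i$, $\;H\to B_i$ | $W\leftrightarrow A_i$, $\;A_i\leftrightarrow B_i$ |
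| (once) | $W\to X$ | $W\leftrightarrow H$, $\;X\leftrightarrow o$ |

To stay in a hull, a gate needs both a child and a spouse there. A choice among several children expresses OR, and the two requirements together express AND.

**Proposition 7** (Circuit simulation). *The diagram $\mathcal G_C$ is a MAG, and the query $P_x(y)$ has $r=q+1$. This effect is identifiable from $\mathcal G_C$ if and only if $C(a^i)=0$ for every $i$.*

By Prop. 4, the same equivalence holds for an explicit PAG that is larger by only a constant factor. The next three results therefore hold both for diagrams and for PAGs, with one treatment and one outcome.

**Proposition 8** (Lower bound). *Fix $0<\varepsilon\le\alpha\le1$.*

1. *Suppose that identifiability can be decided in $O(N^{1+\alpha-\varepsilon})$ time on instances with $r\le N^\alpha$ and $m\le n$. Then satisfiability of Boolean circuits with $k$ variables and size $s\ge k$ can be decided in $2^{(1-\varepsilon/(1+\alpha))k}\,s^{O(1)}$ time.*
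2. *Suppose that identifiability can be decided deterministically in $O(N^2/f(N))$ time, where $f$ is non-decreasing and grows faster than every power of $\log N$. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

Prop. 5 solves the instances in part 1 in $O(N^{1+\alpha}\log^2N)$ time. The conclusion of part 1 would refute the Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001), which excludes such a speed-up even for CNF formulas. Under that hypothesis, the exponent $1+\alpha$ is optimal for every $\alpha$.

**Proposition 9** (P-completeness). *Deciding identifiability is P-complete under logarithmic-space reductions, even when $r=2$.*

In particular, identifiability has no logarithmic-space reduction to graph reachability unless $\mathrm{NL}=\mathrm P$. It cannot be decided in polylogarithmic time on polynomially many processors unless $\mathrm{NC}=\mathrm P$.

**Proposition 10** (Triangles). *For $\beta\ge2$, an $O(n^\beta)$ algorithm for identifiability gives an $O(n^\beta)$ algorithm for detecting a triangle in an $n$-vertex graph.*

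Triangle detection with exponent below three yields Boolean matrix multiplication with exponent below three (Vassilevska Williams and Williams, 2018). Any algorithm achieving a bound like that of Prop. 6 must therefore supply a fast method for Boolean matrix multiplication.

**Example 2** (Contrast with the standard recursion). Take inputs $u,g_0$, gates $g_j=u\wedge g_{j-1}$ for $j=1,\dots,L$, and an output gate whose only argument is $g_L$. Use $L$ copies of the vector $u=1,\ g_0=0$. Then $N=O(L)$. For each component $\{A_i,B_i\}$, the helper $g'_j$ is removed by the $j$-th restriction to ancestors, and $g_j$ by the following restriction to a $c$-component. A direct implementation thus makes $\Omega(L)$ passes over $\Omega(L)$ vertices for each of $L$ components. It takes $\Omega(N^3)$ time, whereas Prop. 5 takes $O(N^2\log^2N)$. $\blacksquare$

## 6 Conclusions

Under the Strong Exponential Time Hypothesis, deciding whether a causal effect is identifiable takes time $N^{1+\alpha\pm o(1)}$ on inputs of size $N$ with at most $N^\alpha$ exposed components. The problem is also P-complete, and it is solvable in $O(n^{2.92})$ time at every density. These statements hold whether the analyst knows the causal diagram or only its Markov equivalence class. The best exponent in terms of $n$ alone remains open.

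# Appendix

- Appendix A states the earlier results that we use, and discusses related work and limitations.
- Appendix B contains the proofs.

## A Background, related work, and limitations

### A.1 Background

Besides Props. 1 and 2, the proofs use the following results.

**(F1)** (Zhang, 2008b, Lemma A.1.) In a PAG, suppose the edge between $A$ and $B$ has an arrowhead at $B$, and the edge between $B$ and $C$ has a circle at $B$. Then $A$ and $C$ are joined by an edge with an arrowhead at $C$. If the first edge is $A\to B$, then the edge between $A$ and $C$ is not bi-directed.

**(F2)** (Richardson and Spirtes, 2002, Thm. 4.2.) An ancestral diagram is a MAG if and only if no two non-adjacent vertices are joined by an *inducing path*. This is a path on which each interior vertex is a collider and an ancestor of an endpoint.

**(F3)** (Holm et al., 2001.) Starting from an edgeless undirected graph on $n$ vertices, edge insertions, edge deletions and connectivity queries can be processed deterministically in $O(\log^2n)$ amortized time each.

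**(F4)** (Alon and Naor, 1996.) Given Boolean $n\times n$ matrices $L,E$, one can compute their Boolean product deterministically in $\tilde O(n^\omega)$ time, together with a *witness* for each non-zero entry $(i,v)$. A witness is an index $u$ with $L_{iu}=E_{uv}=1$.

**(F5)** (Goldschlager, 1977.) Evaluating a monotone circuit is P-complete under logarithmic-space reductions.

**(F6)** (Williams, 2013.) Suppose that, for some superpolynomial function $h$ and every constant $c$, satisfiability of circuits with $k$ variables and $k^c$ gates can be decided deterministically in $2^k\,\mathrm{poly}(k^c)/h(k)$ time. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

An estimand is obtained from our steps through the identities of Tian and Pearl (2003). Fix a topological order, and let $\mathbf F_{\le V}$ and $\mathbf F_{<V}$ denote initial segments of $\mathbf F$. Their $Q$-values are marginals of $Q[\mathbf F]$. If (R1) removes $V$, or (R2) removes $\mathbf K$, then respectively
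$$Q[\mathbf F\setminus\{V\}]=\sum_v Q[\mathbf F],\qquad Q[\mathbf F\setminus\mathbf K]=\prod_{V\in\mathbf F\setminus\mathbf K}\frac{Q[\mathbf F_{\le V}]}{Q[\mathbf F_{<V}]}.$$
A component $\mathbf S$ that is not exposed is a $c$-component of $\mathcal G$, so $Q[\mathbf S]=\prod_{V\in\mathbf S}P(v\mid\mathbf v_{<V})$. Finally, $P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}\prod_{\mathbf S}Q[\mathbf S]$, where $\mathbf S$ ranges over the $c$-components of $\mathcal G[\mathbf D]$.

### A.2 Related Work

Akbari et al. (2022) compute one hull in $O(n^3)$ time by the alternating recursion. Hardness results are known for other identification problems, such as those with context-specific independences (Tikka et al., 2019) or linear models (Dörfler et al., 2024). Wienöbst et al. (2025) relate moralization and latent projection to Boolean matrix multiplication.

Several of our techniques have precedents outside causal inference. Gai et al. (2003) use dynamic connectivity to speed up a similar alternation, for the common connected components of two undirected graphs. Henzinger et al. (1999) and Chatterjee and Henzinger (2014) exploit the fact that a small detached piece contains only vertices of small degree. Lemma 5 below is a batched form of Borůvka's algorithm.

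Splitting the variables of a satisfiability instance, as in Prop. 8, follows Williams (2005). Järvisalo and Korhonen (2014) prove a related lower bound for repeated unit propagation. Deriving circuit lower bounds from logarithmic savings in a polynomial-time problem follows Abboud et al. (2016).

### A.3 Limitations

Our reductions are unconditional, but the time lower bounds drawn from them rest on complexity assumptions. For dense graphs, a gap remains between the cost of triangle detection and $\tilde O(n^{(2\omega+4)/3})$. For PAGs, the algorithms rely on Prop. 2, take the visibility marks as given, and return only the decision. For diagrams, they describe the estimand as a sequence of operations with shared intermediate results. We do not bound the cost of expanding it or evaluating it on data.

## B Proofs

We begin with a property of circle edges.

**Lemma 1.** *In a PAG, two vertices joined by a path of edges $\circ\!\!-\!\!\circ$ have the same spouses.*

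*Proof.* It suffices to show that $C\leftrightarrow A\circ\!\!-\!\!\circ B$ implies $C\leftrightarrow B$. By (F1), $C$ and $B$ are joined by an edge with an arrowhead at $B$. If it is $C\to B$, then (F1) applied to $C,B,A$ excludes $C\leftrightarrow A$. If it is $C\circ\!\!\to B$, then (F1) applied to $A,C,B$ puts an arrowhead on the edge between $A$ and $B$. Both are contradictions. $\square$

**Prop. 3 restated.** *If (a) fails, the effect is identifiable from $\mathcal P$ if and only if every $c$-component of $\mathcal G_{\mathcal P}[\mathbf D]$ equals its hull.*

*Proof.* By Prop. 2, we must show that (b) holds if and only if some component differs from its hull.

Suppose $\mathbf F=\mathrm{Hull}(\mathbf S)\neq\mathbf S$. Some vertex of $\mathbf F\setminus\mathbf S$ has a spouse in $\mathbf S$, and hence lies outside $\mathbf D$. Take a directed path from it to $\mathbf S$ in $\mathcal G_{\mathcal P}[\mathbf F]$. The last vertex of this path outside $\mathbf D$ has a possibly directed edge to $\mathbf D$, so it belongs to $\mathbf X$. Thus $\mathbf F$ and $\mathbf F'=\mathbf S$ satisfy (b).

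Conversely, let $\mathbf F',\mathbf F$ satisfy (b). Let $\mathbf F^*$ be the set of vertices with a directed path to $\mathbf F'$ in $\mathcal G_{\mathcal P}[\mathbf F]$. These paths stay in $\mathbf F^*$.

We claim that each $V\in\mathbf F$ is joined to some $V^*\in\mathbf F^*$ by a path of edges $\circ\!\!-\!\!\circ$. Take a shortest possibly directed path from $V$ to $\mathbf F'$ inside $\mathbf F$. Suppose that an edge $A\to B$ or $A\circ\!\!\to B$ on it is followed by $B\circ\!\!-\!\!\circ C$. By (F1), $A$ has an edge into $C$. This edge is not bi-directed, by Lemma 1, so it shortens the path. Hence all edges $\circ\!\!-\!\!\circ$ of the path come first. The end of that initial segment is the required $V^*$.

Take a bi-directed path in $\mathbf F$ between two vertices of $\mathbf F^*$, and replace each of its vertices $V\notin\mathbf F^*$ by $V^*$. By Lemma 1, the result is a bi-directed walk in $\mathbf F^*$. So $\mathcal G_{\mathcal P}[\mathbf F^*]$ is a single $c$-component.

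No edge $\circ\!\!-\!\!\circ$ leaves $\mathbf D$. Its outer endpoint would have to be in $\mathbf X$, and then (a) would hold. For $X\in\mathbf F\cap\mathbf X$ we therefore have $X^*\notin\mathbf D$. Let $\mathbf S$ be the $c$-component of $\mathcal G_{\mathcal P}[\mathbf D]$ containing $\mathbf F'$. Then $\mathbf S\cup\mathbf F^*$ is rooted at $\mathbf S$ and contains $X^*\notin\mathbf S$. $\square$

The next observation is standard.

**Lemma 2.** *In an ancestral diagram, an inducing path between non-adjacent vertices has at least two interior vertices, and all its edges are bi-directed.*

*Proof.* Write the path as $A,C_1,\dots,C_t,B$, where $t\ge1$. Its first edge has an arrowhead at $C_1$. So $C_1$ is not an ancestor of $A$, and must be an ancestor of $B$. Likewise, $C_t$ is an ancestor of $A$ and not of $B$. Hence $t\ge2$. If the first edge were $A\to C_1$, then $C_t$ would be an ancestor of $B$ through $A$ and $C_1$. So the first edge is bi-directed, and by symmetry so is the last. Every other edge joins two colliders. $\square$

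**Prop. 4 restated.** *For a MAG $\mathcal G$, the diagram $\mathcal G^*$ contains every diagram in its equivalence class. Its PAG is $\mathcal G$, with all directed edges visible, together with an edge $\circ\!\!\to$ from each new vertex to its neighbour. Effects among the original vertices keep their identifiability status and their value of $r$.*

*Proof.* Let $\mathcal G^+$ be $\mathcal G^*$ without the new bi-directed edges. It is ancestral. By Lemma 2, an inducing path between non-adjacent vertices of $\mathcal G^+$ would be one in $\mathcal G$. So $\mathcal G^+$ is a MAG by (F2).

A new vertex has only one neighbour, and so is never interior to a path. The $d$-separations are therefore the same whether it is attached by the directed edge, the bi-directed edge, or both. In particular, $\mathcal G^*$ is Markov equivalent to $\mathcal G^+$, and each of its non-adjacent pairs is $d$-separated by some set.

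*Part 1.* Let $\mathcal G'$ be Markov equivalent to $\mathcal G^*$. Pairs that are non-adjacent in $\mathcal G^*$ can be separated, so they are non-adjacent in $\mathcal G'$.

The vertices $I_V,I'_V$ are $d$-connected given $V$. Hence both are adjacent in $\mathcal G'$ to $V$, their only possible neighbour. They are $d$-separated by the empty set, so every edge joining either of them to $V$ has an arrowhead at $V$. All such edges belong to $\mathcal G^*$.

Now let $e$ be an edge of $\mathcal G'$ between original vertices $U$ and $V$. These are joined by exactly one edge $e_0$ of $\mathcal G$. Choose a set $\mathbf Z$ that $d$-separates $I_U$ from $V$. Consider a blocked path $I_U,U,V$ whose first edge points into $U$. If its second edge has a tail at $U$, then $U\in\mathbf Z$. If it has an arrowhead there, then $U\notin\mathbf Z$. This applies to both $e$ and $e_0$, so they have the same mark at $U$. By symmetry they have the same mark at $V$, and $e=e_0$.

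*Part 2.* Every MAG in the class has the adjacencies of $\mathcal G^+$ and is a subgraph of $\mathcal G^*$. So all marks at original vertices are invariant. Replacing the edge at a new vertex of $\mathcal G^+$ by a bi-directed edge gives another MAG in the class, so the marks at new vertices are circles. Each edge $U\to V$ of $\mathcal G$ is visible, because $I_U$ points into $U$ and is not adjacent to $V$.

*Part 3.* By part 1, the SCMs compatible with some diagram in the class are exactly those compatible with $\mathcal G^*$. It remains to compare $\mathcal G^*$ with $\mathcal G$ using Prop. 1.

Write $I(\mathbf S)$ for the new neighbours of a set $\mathbf S$. In $\mathcal G^*$, the set $\mathbf D$ becomes $\mathbf D\cup I(\mathbf D)$, and each $c$-component $\mathbf S$ becomes $\mathbf S^*=\mathbf S\cup I(\mathbf S)$. If $\mathbf F\ne\mathbf S$ is rooted at $\mathbf S$ in $\mathcal G$, then $\mathbf F\cup I(\mathbf S)\ne\mathbf S^*$ is rooted at $\mathbf S^*$.

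Conversely, let $\mathbf F\ne\mathbf S^*$ be rooted at $\mathbf S^*$. New vertices have one neighbour and no parents, so the original vertices of $\mathbf F$ form a set rooted at $\mathbf S$ in $\mathcal G$. This set differs from $\mathbf S$, because a new vertex can lie in $\mathbf F$ only together with its neighbour.

Finally, in $\mathcal G_{\mathcal P}=\mathcal G^+$ the new vertices have no spouses, so the exposed components are unchanged. $\square$

The two algorithms share the following lemmas.

**Lemma 3.** *Steps (R1) and (R2) preserve the inclusion $\mathrm{Hull}(\mathbf S)\subseteq\mathbf F$. If this inclusion holds and no step is available, then $\mathbf F=\mathrm{Hull}(\mathbf S)$.*

*Proof.* Every vertex of $\mathrm{Hull}(\mathbf S)\setminus\mathbf S$ has a child in the hull, and the hull lies in the $c$-component of $\mathcal G[\mathbf F]$ containing $\mathbf S$. So no step removes a vertex of the hull.

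If no step is available, then $\mathcal G[\mathbf F]$ is one $c$-component and every vertex of $\mathbf F\setminus\mathbf S$ has a child in $\mathbf F$. By acyclicity, repeatedly moving to such a child reaches $\mathbf S$. Thus $\mathbf F$ is rooted at $\mathbf S$ and is contained in the hull. $\square$

**Lemma 4.** *For a fixed $\mathbf S$, starting from $\mathbf F=\mathbf V$ with all lists hidden, a deterministic data structure supports three operations:*

- *Reveal: reveal a hidden list, given its current contents.*
- *Remove: remove a given subset of $\mathbf F\setminus\mathbf S$.*
- *Clean: apply apparent steps until none remains.*

*The total time is $O((n+\ell)\log^2n)$ plus $O(1)$ per call, where $\ell$ is the total length of the lists supplied.*

*Proof.* For each revealed child list, keep a counter of its members still in $\mathbf F$, and a pointer from each member to the owner of the list.

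Using (F3) and adjacency lists, maintain an undirected graph $\Gamma$ on $\mathbf F$ and an extra vertex $*$. Removed vertices remain isolated in the data structure and are ignored. Two spouses in $\mathbf F$ are joined in $\Gamma$ if at least one has a revealed spouse list. A vertex is joined to $*$ if it belongs to $\mathbf S$ or its spouse list is hidden.

A component of $\Gamma$ that avoids $*$ is disjoint from $\mathbf S$ and has only revealed spouse lists. It therefore contains all spouses in $\mathbf F$ of its members, and is a $c$-component removable by an apparent step. Conversely, every $c$-component removable by an apparent step (R2) is a component of $\Gamma$ avoiding $*$.

Keep a queue, initially empty, and implement the operations as follows.

- *Reveal* updates the counters or $\Gamma$, and queues the owner of the list.
- *Remove* treats its vertices one at a time. For each, it decrements the counters reached by its pointers and queues their owners. It then deletes the vertex's edges in $\Gamma$ and queues its former neighbours other than $*$.
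- *Clean* pops vertices until the queue is empty, skipping those outside $\mathbf F\setminus\mathbf S$. If the popped vertex has a counter equal to zero, it is removed. Otherwise, if it is not connected to $*$, its component in $\Gamma$ is found by graph search and removed. Both removals use *Remove*.

Between operations, and after each pop is processed, two invariants hold. Every vertex of $\mathbf F\setminus\mathbf S$ with a zero counter is queued. Every component of $\Gamma$ avoiding $*$ contains a queued vertex.

The first holds because the owner of a counter is queued whenever the counter is created or changed, and is removed if popped with value zero. For the second, consider each possible change. Insertions only merge components. If a reveal deletes an edge to $*$, then any newly detached component contains the queued owner of the list. If a vertex is removed, each resulting piece avoiding $*$ contains a queued former neighbour. Finally, a popped vertex that remains in $\mathbf F$ is connected to $*$. So no apparent step remains when the queue is empty.

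At most $n+\ell$ edges ever enter $\Gamma$, and each is inserted and deleted at most once. Each pointer is followed at most once, and there are $O(n+\ell)$ queue insertions. Each pop makes at most one connectivity query. Graph searches visit only vertices and edges that are then deleted. The time bound follows from (F3). $\square$

**Prop. 5 restated.** *Identifiability from a diagram or a PAG can be decided deterministically in $O(N+rN\log^2n)$ time.*

*Proof.* In $O(N)$ time, compute $\mathbf D$ and the exposed components. For a PAG, first test (a), report non-identifiability if it holds, and otherwise work in $\mathcal G_{\mathcal P}$.

For each exposed component, start the structure of Lemma 4, reveal all lists, and call *Clean*. Here $\ell\le2m$ and every step is apparent. By Lemma 3, this computes the hull in $O(N\log^2n)$ time. Props. 1 and 3 then give the answer. $\square$

**Lemma 5.** *Given $\mathbf F_1,\dots,\mathbf F_r\subseteq\mathbf V$ with $r\le n$, the $c$-components of all the graphs $\mathcal G[\mathbf F_i]$ can be found deterministically in $\tilde O(n^\omega)$ total time.*

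*Proof.* For each $i$, maintain a partition of $\mathbf F_i$ into classes connected by bi-directed edges, starting from singletons. Give the classes distinct labels of $\lceil\log_2n\rceil$ bits. Let $E$ be the adjacency matrix of the bi-directed edges.

In one iteration, consider each bit position $j$ and each $c\in\{0,1\}$. Set $L_{iu}=1$ when $u\in\mathbf F_i$ and bit $j$ of its label in the $i$-th partition is $c$. Compute $LE$ with witnesses by (F4). If $v\in\mathbf F_i$ has bit $j$ equal to $1-c$, then a witness for $(i,v)$ is a spouse of $v$ in another class. Whenever $v$ has a spouse in another class, some choice of $(j,c)$ finds one.

Merge classes along all the edges found, in $O(n\log n)$ time for each $i$. Every class that is not yet a whole $c$-component merges with another. The number of classes in each unfinished component at least halves, so $\lceil\log_2n\rceil$ iterations suffice. They use $O(\log^2n)$ products in total. $\square$

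**Prop. 6 restated.** *Algorithm 1 is correct and takes $\tilde O(n^{\omega+1}/b+n^2b^2)$ time. Identifiability can be decided in $\tilde O(n^{(2\omega+4)/3})$ time.*

*Proof.* *Correctness.* Fix $i$. All removals are steps (R1) or (R2), so $\mathbf F_i$ always contains the hull. Call a round *busy* if, for this $i$, it reveals $b$ lists or removes at least $b$ vertices. There are $2n$ lists and $n$ vertices, so at most $3n/b$ rounds are busy. Some round is therefore not busy.

In that round, line 2 reveals every hidden list of length at most $2b$. Fewer than $b$ vertices are removed, so after line 3 every hidden list has more than $b$ members. We show that no step is available at that point.

A step (R1) would concern an empty child list. That list would be revealed, so the step would be apparent, and line 3 leaves no apparent step. A step (R2) that is not apparent would concern a $c$-component containing a vertex with a hidden spouse list. This component would have more than $b$ vertices, and line 4 would remove it, making the round busy.

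By Lemma 3, $\mathbf F_i$ equals the hull after this round, and it remains so.

*Running time.* Use one structure from Lemma 4 for each $i$. Each receives at most $2n$ lists of length at most $2b$. All their operations, over all rounds, take $\tilde O(n^2b)$ time. This covers line 3 and the updates made in lines 2 and 4.

For the remaining work, treat child lists and spouse lists separately. Let $E_{vu}=1$ when $u$ is a child, respectively a spouse, of $v$. Let $M_{iu}=1$ when $u\in\mathbf F_i$. The lengths needed in line 1 are entries of the integer product $ME^{\top}$.

For line 2, let $R_{iv}=1$ when computation $i$ selects the list of $v$. The product $RE$ gives, for each $i$, the union of its selected lists:
$$\mathbf U_i=\{u\in\mathbf F_i:(RE)_{iu}>0\}.$$
At most $b$ lists are selected, each of length at most $2b$, so $|\mathbf U_i|\le2b^2$. Looking up $E_{vu}$ for every selected $v$ and every $u\in\mathbf U_i$ recovers the individual lists in $O(b^3)$ time for each $i$.

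Lemma 5 finds the components for line 4. Apart from the work counted through Lemma 4, a round thus takes $\tilde O(n^\omega+nb^3)$ time. There are $O(n/b)$ rounds, which proves the first bound.

Taking $b=\lceil n^{(\omega-1)/3}\rceil$ gives $\tilde O(n^{(2\omega+4)/3})$. For $\omega=2.372$ the exponent is below $2.915$. The decision follows from the hulls as in Prop. 5. $\square$

We turn to the lower bounds.

**Prop. 7 restated.** *The diagram $\mathcal G_C$ is a MAG with $r=q+1$, and $P_x(y)$ is identifiable if and only if $C(a^i)=0$ for all $i$.*

*Proof.* *The diagram is a MAG.* Say that a gate is *below* $g$ if it is reached from $g$ by passing to an argument one or more times. The proper descendants of each vertex are confined as follows.

| Vertex | Possible proper descendants |
|---|---|
| a gate $g$, or its helper $g'$ | gates below $g$, the $A_i$, and $Y$ |
| $W$ | $X$, the $B_i$, and $Y$ |
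| $H$ or $X$ | the $B_i$ and $Y$ |
| $A_i$ or $B_i$ | $Y$ |
| $Y$ | none |

So there is no directed cycle, and no bi-directed edge joins a vertex to one of its descendants. The diagram is ancestral.

Suppose that an inducing path joins two non-adjacent vertices. By Lemma 2, it is bi-directed and has two consecutive interior vertices. It avoids $Y$, which has no spouse. Each interior vertex is a proper ancestor of an endpoint, so no $A_i$ or $B_i$ is interior. The only spouse of $B_i$ is $A_i$, so no $B_i$ is an endpoint either. Hence $H$ is not interior. The vertex $X$ and the AND gates have one spouse each, so they are not interior.

The remaining candidates are $W$, the input gates, the OR gates and the helpers. No two of these are spouses, which is a contradiction. By (F2), $\mathcal G_C$ is a MAG.

*The components.* We have $\mathbf D=\mathbf V\setminus\{W,X\}$. The $c$-components of $\mathcal G_C[\mathbf D]$ are $\{Y\}$, the sets $\mathbf S_i=\{A_i,B_i\}$, and the set $\mathbf K$ consisting of $H$, the gates and the helpers. All but $\{Y\}$ are exposed, so $r=q+1$. No vertex of $\mathbf K$ has a parent outside $\mathbf K$, so $\mathrm{Hull}(\mathbf K)=\mathbf K$. By Prop. 1, it remains to show that
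$$\mathrm{Hull}(\mathbf S_i)\ne\mathbf S_i\iff C(a^i)=1.$$

*From the hull to the circuit.* Let $\mathbf F=\mathrm{Hull}(\mathbf S_i)$. It contains neither $Y$ nor any $A_j$ with $j\ne i$, as these are not ancestors of $\mathbf S_i$. Every vertex of $\mathbf F\setminus\mathbf S_i$ has both a child and a spouse in $\mathbf F$. By induction from the inputs upwards, every gate in $\mathbf F$ is true on $a^i$:

- An input gate in $\mathbf F$ must have $A_i$ as a child, so it is true.
- An OR gate in $\mathbf F$ has one of its arguments in $\mathbf F$.
- For an AND gate $g=u\wedge v$ in $\mathbf F$, the only available child is $u$ and the only spouse is $g'$. Both lie in $\mathbf F$. The only available child of $g'$ is $v$, so $v\in\mathbf F$ too.

Suppose $\mathbf F\ne\mathbf S_i$. The only spouse of $\mathbf S_i$ outside it is $W$, so $W\in\mathbf F$. The only child of $W$ is $X$, and the only spouse of $X$ is $o$. Hence $o\in\mathbf F$, and $C(a^i)=1$.

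*From the circuit to the hull.* Suppose $C(a^i)=1$. Let $\mathbf F$ consist of $\mathbf S_i$, the vertices $W,X,H$, the true gates, and the helpers of true AND gates.

Each gate or helper in $\mathbf F$ has a bi-directed path to $H$ inside $\mathbf F$. The paths $B_i\leftrightarrow A_i\leftrightarrow W\leftrightarrow H$ and $X\leftrightarrow o\leftrightarrow H$ connect the other vertices. So $\mathcal G_C[\mathbf F]$ is one $c$-component.

The vertices $W,X,H$ have directed paths to $B_i$ inside $\mathbf F$. Every helper or non-input gate in $\mathbf F$ has a true gate as a child. Following such children ends at a true input gate, which is a parent of $A_i$. So $\mathbf F$ is rooted at $\mathbf S_i$ and strictly contains it. $\square$

The diagram $\mathcal G_C$, and the PAG assigned to it by Prop. 4, can be written down in linear time, and also in logarithmic space. Each remaining proof applies to either graph.

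**Prop. 8 restated.** *(1) An $O(N^{1+\alpha-\varepsilon})$ algorithm for instances with $r\le N^\alpha$ and $m\le n$ decides circuit satisfiability in $2^{(1-\varepsilon/(1+\alpha))k}s^{O(1)}$ time. (2) A deterministic $O(N^2/f(N))$ algorithm, with $f$ non-decreasing and growing faster than every power of $\log N$, implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* Let $\Phi$ be a circuit with $k$ variables and $s\ge k$ gates of fan-in at most two. Split the variables into a first block of size $k_1=\lfloor\alpha k/(1+\alpha)\rfloor$ and a second block of size $k_2=k-k_1$. Then
$$k_1\le\alpha k_2\le k_2,\qquad \frac{k}{1+\alpha}\le k_2<\frac{k}{1+\alpha}+1.$$

By computing each gate together with its negation, express $\Phi$ as a monotone circuit of size $O(s)$ in the $2k$ literals. Now build a monotone circuit $C$. Its inputs are the $2k_1$ literals of the first block, and two further inputs that will always be set to $0$ and $1$. For each assignment to the second block, $C$ contains a copy of the monotone form of $\Phi$, with the second-block literals wired to the appropriate constant inputs. Its output is the OR of these $2^{k_2}$ copies.

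Let $a^1,\dots,a^q$, with $q=2^{k_1}$, encode all assignments to the first block. Then $\Phi$ is satisfiable if and only if some $C(a^i)$ equals $1$. By Prop. 7, this happens exactly when $P_x(y)$ is not identifiable.

The instance has size $O(2^{k_2}s+2^{k_1}k)=O(2^{k_2}s)$, and $r=q+1\le2^{\alpha k_2+1}$. Add $m+\lceil2^{k_2+1/\alpha}\rceil$ isolated vertices. This changes neither the answer nor $r$. It ensures $m\le n$ and $r\le N^\alpha$, while $N$ remains $O(2^{k_2}s)$.

For part 1, the exponent $1+\alpha-\varepsilon$ lies in $[1,2]$. Constructing and solving the instance therefore takes time
$$O\big((2^{k_2}s)^{1+\alpha-\varepsilon}\big)=O\big(2^{(1-\varepsilon/(1+\alpha))k}s^2\big).$$

For part 2, take $\alpha=1$. Then $2^{k/2}\le N=O(2^{k/2}s)$. The total time is $O(2^ks^2/h(k))$, where $h(k)=\min\{f(2^{k/2}),2^{k/2}\}$ is superpolynomial in $k$. The claim follows from (F6). $\square$

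**Prop. 9 restated.** *Deciding identifiability is P-complete, even when $r=2$.*

*Proof.* Membership in P follows from Prop. 5. With $q=1$, Prop. 7 reduces monotone circuit evaluation to non-identifiability in logarithmic space, and gives $r=2$. Hardness follows from (F5), since P is closed under complement. $\square$

**Prop. 10 restated.** *For $\beta\ge2$, an $O(n^\beta)$ algorithm for identifiability gives an $O(n^\beta)$ algorithm for triangle detection.*

*Proof.* Take a simple undirected graph on $p$ vertices, which we may assume has no isolated vertex. Write $\mathrm{nb}(u)$ for the set of neighbours of $u$, and define
$$C(a)=\bigvee_u\Big(a_u\wedge\bigvee_{v\in\mathrm{nb}(u)}a_v\Big).$$
Let $a^i$ be the indicator vector of $\mathrm{nb}(i)$. Then $C(a^i)=1$ exactly when two neighbours of $i$ are adjacent, that is, when $i$ lies on a triangle. The circuit has $O(p)$ gates and there are $p$ input vectors. The instance of Prop. 7 thus has $O(p)$ vertices and is built in $O(p^2)$ time. Its effect is identifiable if and only if the graph has no triangle. $\square$
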